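# Limits of deterministic implementation in single-item auctions with three and four buyers

Claude

*Autonomous unpublished manuscript*

## Abstract

Border's theorem describes the interim allocations of randomized single-item auctions. For independent atomless priors, Liu et al. [2025] gave counterparts for deterministic dominant-strategy incentive-compatible (DSIC) auctions in two cases: two buyers with strictly increasing interim allocations, and three buyers with constant ones. We prove limits on extending these results in the same model.

For three buyers, it is strongly NP-complete to decide whether step-function interim allocations that always sell the item have a deterministic DSIC implementation. The problem stays NP-hard when a sufficiently small inverse-polynomial error is tolerated. Without the requirement of always selling, it is NP-hard for continuous, strictly increasing, piecewise linear interim allocations. Unconditionally, a line segment of profiles with $O(m)$ steps can meet the implementable set in a finite set of at least $2^m$ points.

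With four or more buyers, every feasible constant profile is implementable. However, we construct a symmetric two-step profile for four buyers that a randomized auction implements and that deterministic DSIC auctions cannot approximate arbitrarily well.

## 1 Introduction

Much of auction design is carried out on interim allocations, the probabilities with which each type of each buyer expects to win. Border's theorem makes this possible by identifying the interim allocations that come from an actual auction [Border, 1991; 2007]. When values are independent and atomless, the seller can add either of two desirable properties at no cost. The interim allocations of a Bayesian incentive-compatible (BIC) auction can be obtained from a randomized DSIC auction [Manelli and Vincent, 2010; Gershkov et al., 2013], and also from a deterministic BIC auction [Chen et al., 2019].

Requiring both properties at once is a real restriction, and Liu et al. [2025] determine it in two cases. Write interim allocations as functions of quantiles. For two buyers with strictly increasing $x_1,x_2$, a deterministic DSIC implementation exists exactly when

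$$x_2(x_1(q))\le q\quad\text{for all }q. \tag{1}$$

For three buyers with constant interim allocations $c_1,c_2,c_3$, one exists exactly when

$$1-c_1-c_2-c_3\ge 2\sqrt{c_1c_2c_3}. \tag{2}$$

They ask for an extension to more buyers, even for constant or otherwise simple interim allocations. This paper gives lower bounds and examples that limit any such extension.

### 1.1 Implementation with Three Buyers

Our first question is whether three buyers admit a test like (1) or (2). Atomless priors give some reason for hope. The seller can cut the type space anywhere, and can use one buyer's value to run a lottery between the other two.

We show that such lotteries can make the problem discrete. Suppose that buyers 1 and 2 each win about half the time, even at their lowest types, and that buyer 3 wins with a small constant probability. Then buyer 3's value must serve as the coin that chooses between the other two. The region of opponent profiles where buyer 3 wins cannot depend on this coin, so its boundary must suit both outcomes. For step-function interim allocations that always sell the item, this forces the region to be a union of grid rectangles. Prescribing its area becomes a subset-sum constraint.

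### 1.2 Implementation with Four Buyers

Our second question is whether the gap between randomized BIC and deterministic DSIC auctions survives a fourth buyer. The obstruction in (2) does not survive, because a fourth buyer can collect the item whenever the other three must leave it unsold.

We find a different obstruction. If four buyers share the item almost equally and none can affect her own allocation, then one of them must win essentially on two opposite boxes. The other three cannot take over half of this region. A rare low type that asks for half of the usual winning probability therefore cannot be served.

### 1.3 Our Results

All results assume independent atomless priors.

- **Three buyers.** There is a segment of feasible profiles with at most $2m+1$ steps per buyer on which the implementable profiles form a finite set of at least $2^m$ points (Theorem 1). For step profiles that always sell, implementability is strongly NP-complete, and it is NP-hard to decide even up to a small inverse-polynomial error (Theorems 2 and 3). It is also NP-hard for continuous, strictly increasing, piecewise linear profiles that need not always sell (Corollary 1). Hence (1) has no efficiently checkable three-buyer analogue unless $\mathrm{P}=\mathrm{NP}$.
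- **Four buyers.** For every $n\ge4$, constant interim allocations are implementable exactly when they sum to at most one (Theorem 4). This answers the constant case of the question of Liu et al. For $n=4$, a symmetric two-step profile is implementable by a randomized BIC auction but lies at positive distance from all deterministic DSIC auctions (Theorem 5).

### 1.4 Related Work

The closest work is Liu et al. [2025]. We use their condition (2), and the configuration that we call a pinwheel comes from their proof of it. Arigapudi [2018] studies deterministic DSIC implementation in a symmetric setting. Our four-buyer example is symmetric, but it rules out asymmetric auctions too. We know of no earlier four-buyer example that does so.

Feasibility for randomized auctions with finite type spaces can be tested in polynomial time [Cai et al., 2012]. Gopalan et al. [2018] introduced complexity barriers to Border-type theorems and applied them beyond single-item auctions. Their barriers come from the hardness of linear optimization. In our setting, every extreme point of the randomized feasible set is induced by a deterministic score auction [Andreyanov et al., 2026], so linear optimization does not distinguish the two classes.

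Other hardness results for deterministic single-item auctions concern correlated values [Papadimitriou and Pierrakos, 2011], interdependent values [Loiseau et al., 2026], and revenue-welfare targets under discrete priors [Diakonikolas et al., 2012]. Our encoding of a subset by cells along a staircase is in the spirit of the last of these. There the prior makes the cells indivisible, whereas here indivisibility must be derived from incentives.

Rules under which no agent affects her own selection are studied as impartial selection [Holzman and Moulin, 2013] and as allocation with peer information [Niemeyer and Preusser, 2024]. The alternating-sum identity in the proof of Lemma 7 is the cubical array argument of Walker [1980].

## 2 Preliminaries

One item is offered to $n\ge2$ buyers with independent atomless priors $F_i$. We work with the quantiles $q_i=F_i(v_i)$, which are uniform on $(0,1]$, so the particular priors play no role. We write $|\cdot|$ for Lebesgue measure. Integrals without limits are over $(0,1]$.

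A deterministic allocation rule consists of disjoint measurable winning sets. It is DSIC under suitable payments exactly when each winner keeps winning as her quantile rises [Myerson, 1981]. After discarding a null set, buyer $i$ wins exactly when $q_i>t_i(\boldsymbol q_{-i})$, for a threshold $t_i\in[0,1]$. Her interim allocation at $q$ is $\Pr[t_i<q]$.

A *profile* is a tuple $x=(x_1,\dots,x_n)$ of nondecreasing functions from $(0,1]$ to $[0,1]$. It *always sells* if $\sum_i\int x_i=1$. We use the distance $\|x-y\|=\sum_i\int|x_i-y_i|$.

**Implementability:** $\mathcal D_n$ is the set of profiles that agree almost everywhere with the interim allocations of a deterministic DSIC auction. The set $\mathcal B_n$ is defined in the same way for randomized BIC auctions. It is convex and contains $\mathcal D_n$.

**Border's theorem (symmetric case):** a profile with $x_1=\dots=x_n$ lies in $\mathcal B_n$ if and only if $\int_q^1x_1\le(1-q^n)/n$ for all $q$ [Border, 1991].

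A *step profile* comes with a partition of each buyer's quantiles into finitely many intervals $(a,b]$, her *steps*, on which $x_i$ is constant. A deterministic DSIC auction is *aligned* if every threshold is an endpoint of a step of the buyer who faces it. The following two facts are proved in Appendix A.

**Lemma 1.** *If $y\in\mathcal D_n$ and $x\le y$ is a profile, then $x\in\mathcal D_n$.*

**Lemma 2.** *Let $x$ be a three-buyer step profile whose steps have length at least $\mu$.*

*(a) If $x\in\mathcal D_3$, then an aligned auction implements $x$.*

*(b) Let $0<\eta<1/2$. If $\|x-y\|\le\mu\eta^2$ for some $y\in\mathcal D_3$, then some aligned auction has interim allocations within $5\eta$ of $x$ at every quantile.*

## 3 Implementation with Three Buyers

### 3.1 Exponentially Many Isolated Implementable Profiles on a Segment

For constant profiles, implementability is described by (2), which has degree three after squaring. With more steps, every quantifier-free polynomial description needs exponential total degree.

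**Theorem 1.** *For every $m\ge1$ there is a line segment of step profiles in $\mathcal B_3$ that meets $\mathcal D_3$ in a finite set of at least $2^m$ points. These profiles always sell and share the same steps: $2m+1$ for each of buyers 1 and 2, and one for buyer 3.*

*Consequently, if a Boolean combination of polynomial inequalities in the step values describes $\mathcal D_3$ for these steps, then the degrees of its polynomials sum to at least $2^m$.*

We use the following class of profiles, in which buyers 1 and 2 each win with probability close to $1/2$.

**Definition 1 (Corner profiles).** Let $0<L\le1/100$, and let $G=(L,1]$ be the last step of both buyers 1 and 2. For $i=1,2$, let $\Phi_i:(0,1]\to[0,2L]$ be nonincreasing, constant on buyer $i$'s steps, and zero on $G$. Let $x_3$ be a nondecreasing step function with $0\le x_3\le L^2$ and $\int x_3\le\min_i\int\Phi_i$. The associated *corner profile* has, for $i=1,2$,

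$$x_i(q)=\frac{1-\Phi_i(q)}2+\mathbf 1_G(q)\,\frac{\int\Phi_{3-i}-\int x_3}{2(1-L)}. \tag{3}$$

A corner profile always sells, depends affinely on $x_3$, and satisfies $\frac12-L\le x_1,x_2\le\frac12+2L^2$.

We write $z$ for buyer 3's quantile. A *rectangle* is the product of a step of buyer 1 and a step of buyer 2. A *staircase* is a union of rectangles that is closed under lowering either coordinate. A family of planar sets $S(z)$ is *nested* if it grows with $z$ and is constant on buyer 3's steps. Let $\lambda_i(S,q)$ be the length of the section of $S$ at $q_i=q$.

Lemma 3 builds an auction from staircases. Lemma 4 recovers staircases from an auction. Both proofs are in Appendix B.

**Lemma 3.** *Let $x$ be a corner profile, and let $S(z)\subseteq(0,L]^2$ be nested staircases with $|S(z)|=x_3(z)$. If $\Phi_i(q)-\int\lambda_i(S(z),q)\,dz$ is nonincreasing in $q$ for $i=1,2$, then $x\in\mathcal D_3$.*

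**Lemma 4.** *Let $x$ be a corner profile whose steps have length at least $\mu$. Consider an aligned auction whose interim allocations are everywhere within $\varepsilon$ of $x$, where $0\le\varepsilon\le L^2/10$. Let $S(z)$ be the set of pairs $(q_1,q_2)$ at which buyer 3 wins with quantile $z$. There are disjoint sets $Z_1,Z_2\subseteq(0,1]$ with the following properties.*

*(a) $|Z_i|\ge\frac12-3L$ for $i=1,2$.*

*(b) $\int_{Z_i}\lambda_i(S(z),q)\,dz\le\frac12\Phi_i(q)+5L^2$ for $i=1,2$ and all $q\le L$.*

*(c) Suppose that a step $T$ of buyer 3 meets each $Z_i$ in measure at least $\rho>0$, and that $6\varepsilon/\rho<\mu^2$. Then some staircase $Y$ satisfies $|S(z)\triangle Y|\le6\varepsilon/\rho$ for $z\in T$.*

**A staircase with removable corners.** Take an integer $N$, a length $h$ with $L=Nh\le1/100$, and lengths $0<\alpha_j,\beta_j\le h/2$ for $j\le N$. With $j^*=N+1-j$, put

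$$M=\bigcup_{j=1}^N(0,jh]\times(0,j^*h],\qquad K_j=(jh-\alpha_j,jh]\times(j^*h-\beta_j,j^*h],\qquad M_0=M\setminus\bigcup_jK_j.$$

Buyer 1's breakpoints are $jh-\alpha_j$ and $jh$. Buyer 2's are $j^*h-\beta_j$ and $j^*h$. Thus each interval $((j-1)h,jh]$ consists of a *long* step, of length at least $h/2$, followed by a *short* step. Adding any set of corners $K_j$ to $M_0$ gives a staircase.

Designate some corners as *items*, and let $\sigma\le h/2$ bound their side lengths. Given nested staircases $M_0\subseteq R(z)\subseteq M$ that all contain every item, define

$$\Phi_i(q)=\int\lambda_i(R(z),q)\,dz+\sigma\cdot\#\{\text{items whose projection on axis }i\text{ lies entirely above }q\}. \tag{4}$$

This function is nonincreasing, is at most $2L$, and vanishes on $G$.

Suppose that a nested family $S(z)$ is obtained from $R(z)$ by deleting items. Then $\Phi_i-\int\lambda_i(S(z),\cdot)\,dz$ is a sum with one term per item. That term equals $\sigma$ before the item's projection, a constant in $[0,\sigma]$ on it, and zero after it. The sum is nonincreasing, so Lemma 3 gives:

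$$\text{the corner profile defined by (4) and }x_3(z)=|S(z)|\text{ lies in }\mathcal D_3. \tag{5}$$

*Proof of Theorem 1.* Take $N=m$, $h=1/(100m)$, $\sigma=h/2$ and $\tau=2^{-m}\sigma$. Make every corner an item, with $\alpha_j=2^{j-1}\tau$ and $\beta_j=\tau$, and let $R(z)=M$. Give buyer 3 one step, with value $s\in[\,|M_0|,|M|\,]$. As $s$ varies, the corner profiles trace a segment.

By (5), the $2^m$ sets of corners give $2^m$ distinct implementable values of $s$. These include both endpoints, so the segment lies in $\mathcal B_3$. Conversely, if $s$ is implementable, then Lemma 2(a) and Lemma 4 with $\varepsilon=0$ show that $s$ is the area of a staircase. There are finitely many staircases.

For the last claim, restrict the polynomials to the segment. Membership in $\mathcal D_3$ is not locally constant at any of the $2^m$ points. Each point is therefore a root of a polynomial whose restriction is not identically zero. ∎

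### 3.2 Hardness of Deterministic DSIC Implementation

**Theorem 2.** *There is a constant $C$ for which the following problem is NP-hard. The input is a step profile $x\in\mathcal B_3$ that always sells, has at most $k$ steps per buyer, and has rational breakpoints and values with denominators at most $k^C$. The task is to distinguish between*

- *$x\in\mathcal D_3$, and*
- *$\|x-y\|>k^{-C}$ for every $y\in\mathcal D_3$.*

We reduce from the following problem. Given positive integers $w_1,\dots,w_m$ with sum $rW$, where $2\le r\le m$, can they be split into $r$ groups of sum $W$? It contains 3-Partition, so it is NP-hard even when $W$ is bounded by a polynomial in $m$ [Garey and Johnson, 1979].

The idea is to give buyer 3 steps $T_0,\dots,T_r$, so that her winning region must gain items of total weight $W$ from each step to the next. Lemma 4(c), however, applies only to steps that meet both $Z_1$ and $Z_2$. An auction might avoid the constraint by placing each step inside one of these sets. We prevent this with $r$ larger corners, called markers.

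**The construction.** Let $N=m+r$ and

$$\delta=\frac1{1000(N+rW)},\qquad h=\delta^6,\qquad\kappa=\delta^7,\qquad\sigma=\delta^{11},\qquad\tau=\delta^{12}.$$

For $j\le m$, corner $K_j$ is an item with $(\alpha_j,\beta_j)=(w_j\tau,\tau)$. The remaining corners are *markers* $1,\dots,r$, with both sides equal to $\kappa$.

Buyer 3's steps, in increasing order, have lengths

$$|T_0|=\frac15,\qquad|T_1|=\dots=|T_{r-1}|=\frac1{5(r-1)},\qquad|T_r|=\frac35.$$

Let $\ell(z)$ be the index of the step containing $z$. Let $R(z)$ consist of $M_0$, all items, and markers $1,\dots,\ell(z)$. The instance $x$ is the corner profile given by (4) and

$$x_3(z)=|M_0|+\ell(z)(\kappa^2+W\tau^2).$$

Definition 1 applies because $x_3(z)\le|R(z)|\le L^2$. The main step is the next lemma, proved in Appendix B.3.

**Lemma 5.** *If $\|x-y\|\le\delta^{66}$ for some $y\in\mathcal D_3$, then the weights can be split into $r$ groups of sum $W$.*

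*Proof of Theorem 2.* Suppose that such groups exist. Let $S(z)$ consist of $M_0$, the first $\ell(z)$ markers, and the items of the first $\ell(z)$ groups. Then $|S(z)|=x_3(z)$, so $x\in\mathcal D_3$ by (5). If no such groups exist, Lemma 5 gives $\|x-y\|>\delta^{66}$ for all $y\in\mathcal D_3$.

In either case $x\in\mathcal B_3$. For $t=1,\dots,r$, obtain $S^t(z)$ from $R(z)$ by deleting all items when $\ell(z)<t$. By (5), the corresponding corner profiles lie in $\mathcal D_3$. Their average is $x$, since the average of $|S^t(z)|$ over $t$ is $x_3(z)$.

Finally, each buyer has at most $k=2N+1$ steps. The profile is computable in polynomial time, and its denominators are polynomially bounded in $1/\delta$, hence in $k$. ∎

Because the theorem tolerates error, it also covers the strictly increasing profiles for which (1) solves the two-buyer problem.

**Corollary 1.** *Membership in $\mathcal D_3$ is NP-hard for profiles in $\mathcal B_3$ that are continuous, strictly increasing and piecewise linear. Unless $\mathrm{NP}=\mathrm{coNP}$, it is not characterized on these profiles by any family of conditions whose violations have polynomial-size certificates checkable in polynomial time.*

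*Proof.* Let $\theta=\delta^{66}/6$. Replace each jump of $x_i$ by a linear ramp of width $\theta$ just after the jump, and then subtract $\theta(1-q)$. The resulting profile $\tilde x$ has the required form. It is nonnegative because $x_i\ge h^2/4$.

We have $\tilde x\le x$ and $\|x-\tilde x\|\le6\theta$. Withholding the item at random shows that $\tilde x\in\mathcal B_3$. By Lemmas 1 and 5, $\tilde x\in\mathcal D_3$ exactly when the groups exist. A family of conditions as in the statement would place this NP-hard problem in coNP. ∎

### 3.3 A Matching Characterization When the Item Is Always Sold

A *cell* is a product of three steps, one per buyer. An *$i$-row* consists of all cells with given steps for the two buyers other than $i$.

**Theorem 3.** *A three-buyer step profile $x$ that always sells lies in $\mathcal D_3$ if and only if there are shares $c_i(C)\ge0$, for all buyers $i$ and cells $C$, such that:*

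1. *$c_1(C)+c_2(C)+c_3(C)=1$ for every cell;*
2. *$c_i$ is nondecreasing along every $i$-row;*
3. *on each step of buyer $i$, $x_i$ equals the volume-weighted average of $c_i$ over the cells with that step;*
4. *every $i$-row has a buyer $j\ne i$ such that $c_i(C)c_j(C)=0$ throughout the row.*

*For such profiles with rational data, membership in $\mathcal D_3$ is strongly NP-complete.*

The first three conditions are linear, so the hardness comes from the choices in the fourth. The proof is in Appendix B.4.

## 4 Implementation with Four Buyers

### 4.1 Equivalence with Respect to Constant Interim Allocations

**Theorem 4.** *For $n\ge4$, a constant profile $(c_1,\dots,c_n)$ lies in $\mathcal D_n$ if and only if $\sum_ic_i\le1$.*

*Proof.* Necessity is clear. For sufficiency, Lemma 1 lets us assume that the sum is one.

Let $n=4$, and renumber so that $c_4$ is largest. Then $c_4\ge1/4$ and $c_1c_2c_3\le((1-c_4)/3)^3\le1/64$, so $(c_1,c_2,c_3)$ satisfies (2). By Lemma 2(a), an auction among buyers 1, 2 and 3 implements these constants with all thresholds in $\{0,1\}$. Give buyer 4 the item whenever this auction leaves it unsold. Now nobody's allocation depends on her own quantile.

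For $n>4$, apply this construction to $(c_1,c_2,c_3,c_4+\dots+c_n)$. The fourth winning set depends only on $(q_1,q_2,q_3)$. Cut it, using these coordinates, into pieces of measures $c_4,\dots,c_n$. ∎

### 4.2 Nonequivalence with Respect to Two-Step Interim Allocations

**Theorem 5.** *Let $\xi=1/5000$, and let $x^*$ be the four-buyer profile with*

$$x_i^*(q)=\begin{cases}\dfrac18,&q\le\xi,\\[2mm]\dfrac{2-\xi}{8(1-\xi)},&q>\xi,\end{cases}\qquad i=1,2,3,4.$$

*Then $x^*\in\mathcal B_4$, but $\inf_{y\in\mathcal D_4}\|x^*-y\|>0$.*

Mixing $x^*$ with a sufficiently small amount of the second-price auction gives a strictly increasing symmetric profile in $\mathcal B_4\setminus\mathcal D_4$.

The proof samples finitely many types and studies the allocation on the sample. In a product of nonempty finite sets $U_i$, an *$i$-cylinder* is a subset invariant under changes of coordinate $i$. An *impartial partition* of $U_1\times\dots\times U_4$ is a partition into sets $A_1,\dots,A_4$, where $A_i$ is an $i$-cylinder. The *base* $B_i$ is the projection of $A_i$ onto the other three coordinates.

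**Definition 2 (Pinwheels).** A *pinwheel* in $U_1\times U_2\times U_3$ is given by nonempty proper subsets $P_i\subset U_i$. With indices modulo three, its *rods* are the disjoint cylinders

$$Q_i=\{u:u_{i+1}\notin P_{i+1},\ u_{i+2}\in P_{i+2}\}.$$

They cover everything except $H=(P_1\times P_2\times P_3)\cup(P_1^c\times P_2^c\times P_3^c)$.

**Lemma 6.** *Consider an impartial partition with four nonempty parts. After renumbering the buyers, there is a pinwheel such that either (a) $A_i\subseteq Q_i\times U_4$ for $i=1,2,3$, or (b) $B_4=H$.*

Call a subset of a three-fold product *fillable* if its complement is a disjoint union of three cylinders, one in each direction and possibly empty. The *density* of a subset is its fraction of the product.

**Lemma 7.** *Suppose that all four parts of an impartial partition have density within $1/1200$ of $1/4$. Then for some buyer $j$, no fillable subset of $B_j$ has density in $[0.05,0.2]$.*

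An auction close to $x^*$ induces such a partition on a sample of high types. A low type of buyer $j$ must win on a subset of $B_j$ of density about $1/8$. That subset is fillable, because the other three buyers receive the item everywhere else. This contradicts Lemma 7. Appendix C contains the full proofs.

## 5 Discussion

For three buyers, neither atomless priors nor strict monotonicity makes deterministic DSIC implementability tractable, unless $\mathrm{P}=\mathrm{NP}$. A fourth buyer removes the obstruction for constant profiles, but two steps already restore the gap with randomized auctions.

The separating distances are small. We have not optimized the exponent in Theorem 2 or estimated the distance in Theorem 5. We also leave two complexity questions unanswered: whether the three-buyer problem remains in NP when the item may go unsold, and whether the four-buyer problem is NP-hard. We make no claim about nonconstant profiles with five or more buyers.

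## A OMITTED PROOFS FROM SECTION 2

### A.1 Proof of Lemma 1

Take an auction implementing $y$. Rank buyer $i$'s opponent profiles by $t_i$, using atomlessness to break ties. This gives a uniform random variable $u_i(\boldsymbol q_{-i})$ such that, for almost every $q$, the events $t_i<q$ and $u_i\le y_i(q)$ agree up to a null set.

Let $i$ win when she won before and $u_i\le x_i(q_i)$. The new winning sets are disjoint and upward closed in the winner's quantile. Their interim allocations are $x$. ∎

### A.2 Proof of Lemma 2

(a) Since $x_i$ is constant on each step, $t_i$ lies in the interior of a step with probability zero. Round every threshold up to a step endpoint.

(b) Take an auction implementing $y$, with $y_i(q)=\Pr[t_i<q]$. Remove a fraction $\eta$ from each end of each step, and call the remaining closed interval its middle. On every middle, $|y_i-x_i|\le\eta$. Otherwise monotonicity would give an error above $\eta$ throughout one removed piece, and then $\|x-y\|>\mu\eta^2$.

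Let $\pi_i$ compress each step affinely and increasingly into its middle. Let $a_i(q_i)$ be the lower end of the middle of the step containing $q_i$. In the new auction, $i$ wins at $\boldsymbol q$ if she wins the old auction at $(a_i(q_i),\pi_{-i}(\boldsymbol q_{-i}))$.

Such a buyer also wins the old auction at $\pi(\boldsymbol q)$, so there is at most one winner. The rule is monotone and aligned. Each $\pi_j(q_j)$ is within total variation distance $2\eta$ of uniform. The interim error is therefore at most $\eta+4\eta$. ∎

## B OMITTED PROOFS FROM SECTION 3

### B.1 Proof of Lemma 3

Put

$$g_i(q)=\frac{\Phi_i(q)-\int\lambda_i(S(z),q)\,dz}{1-L}.$$

This function is nonincreasing and vanishes on $G$, and its values lie in $[0,1]$. From the relative position of $z$ in its step, read off a fair coin $c\in\{1,2\}$ and an independent uniform variable $u\in(0,1]$. Both are independent of the step. Allocate as follows.

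- If $(q_1,q_2)\in S(z)$, buyer 3 wins.
- If $q_{3-c}\in G$ and $u\le g_c(q_c)$, buyer $3-c$ wins.
- Otherwise buyer $c$ wins.

The first two cases are disjoint because $S(z)\subseteq(0,L]^2$. Buyer 3's allocation is monotone because the family is nested. For fixed $z$, the allocation of buyer $3-c$ is clearly monotone. Buyer $c$'s allocation is monotone because both of her losing cases persist when $q_c$ falls.

Given $c=1$, buyer 1 with quantile $q$ wins with probability

$$1-\int\lambda_1(S(z),q)\,dz-(1-L)g_1(q)=1-\Phi_1(q).$$

Given $c=2$, she wins with probability $\mathbf 1_G(q)\int g_2=\mathbf 1_G(q)(\int\Phi_2-\int x_3)/(1-L)$. Averaging gives (3). The calculation for buyer 2 is symmetric. ∎

### B.2 Proof of Lemma 4

Let $y$ be the auction's interim allocations. The item is unsold with probability at most $3\varepsilon$.

Let $Z_1$ be the set of $z$ such that $t_1(q_2,z)=0$ for a set of $q_2\in G$ of positive measure. Define $Z_2$ symmetrically. If $z\in Z_1$, then buyer 2 never wins at $z$. Indeed, by alignment, a win at $(q_1,q_2,z)$ would give her all of $\{q_1\}\times G\times\{z\}$, and buyer 1 wins part of that set. Likewise, buyer 1 never wins at $z\in Z_2$. In particular, $Z_1$ and $Z_2$ are disjoint.

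(a) The value of $y_i$ on the first step is $\Pr[t_i=0]$. Hence $\frac12-L-\varepsilon\le\Pr[t_i=0]\le|Z_i|+L$.

(b) Take $i=1$. Buyer 1 loses on $S(z)$, and her threshold is either at most $L$ or equal to 1. Therefore

$$\int_{Z_1}\lambda_1(S(z),q)\,dz\le\Pr[q\le t_1\le L]+\Pr[z\in Z_1,\ t_1=1].$$

The first term is $y_1(1)-y_1(q)\le\frac12\Phi_1(q)+2L^2+2\varepsilon$. On the event in the second term, neither buyer 1 nor buyer 2 wins. That term is thus at most $\int y_3+3\varepsilon\le L^2+4\varepsilon$. The sum is at most $\frac12\Phi_1(q)+5L^2$.

(c) Let $S$ be the common value of $S(z)$ on $T$, and put $\omega=3\varepsilon/\rho$. By averaging, choose $z_i\in T\cap Z_i$ so that the unsold areas at $z_1$ and $z_2$ sum to at most $\omega$. Let $E_i$ be the set of pairs $(q_1,q_2)$ at which buyer $i$ loses when $z=z_i$.

Then $S\subseteq E_i$, and $E_i\setminus S$ is the unsold set at $z_i$. It follows that $|E_1\setminus S|\le\omega$ and $|E_1\triangle E_2|\le\omega$.

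Inside a rectangle $I\times J$, alignment gives $E_1=I\times J'$ and $E_2=I'\times J$. Put $a=|J'|/|J|$ and $b=|I'|/|I|$. The fraction of the rectangle in $E_1\triangle E_2$ is

$$a(1-b)+(1-a)b=\tfrac12-2(a-\tfrac12)(b-\tfrac12)\ \ge\ \min(a,1-a). \tag{6}$$

Let $Y$ be the union of the rectangles with $a>1/2$. By (6), $|Y\triangle E_1|\le\omega$, so $|Y\triangle S|\le2\omega$.

The set $Y$ is closed under lowering $q_1$, because $E_1$ is. Since $\omega<\mu^2/2$, the fraction in (6) is less than $1/2$ in every rectangle. Hence $a>1/2$ exactly when $b>1/2$. So $Y$ is also closed under lowering $q_2$, because $E_2$ is. ∎

### B.3 Proof of Lemma 5

All steps have length at least $\tau$. Lemma 2(b), with $\mu=\tau$ and $\eta=\delta^{27}$, gives an aligned auction within $\varepsilon=\delta^{26}$ of $x$. Take $S(z)$, $Z_1$ and $Z_2$ from Lemma 4. Write $\zeta=\delta^{25}=\delta\tau^2$. We use the bounds

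$$L\le\delta^5/1000,\qquad r\le1/(1000\delta),\qquad rW\tau^2+2\zeta\le\delta^{23}.$$

Call $T_\ell$ *split* if it meets each $Z_i$ in measure at least $6\delta$. For a split step, Lemma 4(c) gives a staircase $Y_\ell$ such that, for $z\in T_\ell$,

$$|S(z)\triangle Y_\ell|\le\zeta,\qquad\bigl||Y_\ell|-x_3(z)\bigr|\le2\zeta. \tag{7}$$

If $\ell<\ell'$ are both split, then $|Y_\ell\setminus Y_{\ell'}|\le2\zeta<\tau^2$. Every rectangle has area at least $\tau^2$, so $Y_\ell\subseteq Y_{\ell'}$.

Since $m\sigma/2+5L^2\le\delta^{10}$, Lemma 4(b) and (4) give

$$\int_{Z_i}\lambda_i(S(z),q)\,dz\le\frac12\int\lambda_i(R(z),q)\,dz+\delta^{10}\qquad(q\le L). \tag{8}$$

We will twice use the following consequence. Let $V=\{(q_1,q_2):q_i\in U\}$ with $U\subseteq(0,L]$. Suppose that for some constant $v\in[0,L^2]$, some function $\varphi$, and all $z$,

$$|R(z)\cap V|=v+\kappa^2\varphi(z),\qquad|S(z)\cap V|\ge|R(z)\cap V|-\delta^{23}.$$

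Integrating (8) over $U$ and using Lemma 4(a), we obtain

$$\int_{Z_i}\varphi-\frac12\int\varphi\le\frac{L\delta^{10}+\delta^{23}+3L^3}{\kappa^2}\le\delta. \tag{9}$$

**Step 1: the top step is split, and $Y_r\subseteq(0,L]^2$.** Lemma 4(a) gives $|T_r\cap Z_i|\ge1/10-3L\ge6\delta$.

A staircase not contained in $(0,L]^2$ contains a rectangle whose sides are $G$ and a first step. Its area is then at least $h/4$. But $|Y_r|\le L^2+2\zeta<h/4$.

**Step 2: the bottom step is split.** By Step 1 and nesting, each $S(z)$ has area at most $\zeta$ outside $(0,L]^2$. Also $|S(z)|\ge|R(z)|-rW\tau^2-\varepsilon$. So (9) applies with $U=(0,L]$, $v=|M|$ and $\varphi(z)=\ell(z)-r$. It gives

$$\int_{Z_i}(r-\ell(z))\,dz\ge\frac{3r}{20}-\delta.$$

The middle steps contribute at most $r/10$, and the top step contributes nothing. Hence $|T_0\cap Z_i|\ge1/20-\delta\ge6\delta$.

**Step 3: $M_0\subseteq Y_\ell\subseteq M$ for every split step.** We know that $Y_0\subseteq Y_r\subseteq(0,L]^2$. Let $I\subseteq(0,L]$ be a step of buyer 1, and let $b\le L$ be the height of $Y_0$ over $I$. By (7) and nesting, every $S(z)$ has average height at least $b-\zeta/\tau$ over $I$.

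The left side of (8), with $i=1$ and averaged over $I$, is therefore at least $b/2-3L^2-\delta^{13}$. It follows that

$$b\le\int\lambda_1(R(z),q)\,dz+3\delta^{10}\qquad(q\in I).$$

The integral is at most the height of $M$ over $I$. The next step of buyer 2 above that height has length at least $h/2>3\delta^{10}$. Thus $Y_0\subseteq M$.

If $I$ is the projection of a marker, the integral falls short of the height of $M$ by at least $\kappa/5>3\delta^{10}$, because $R(z)$ omits that marker on $T_0$. So $Y_0$ contains no marker. By (7),

$$|M_0\setminus Y_0|\le rW\tau^2+2\zeta<h\tau/2.$$

Hence $Y_0$ contains every rectangle of $M_0$ that has a long side. Now take a rectangle of $M_0$ with two short sides, ending at $jh$ and $j'h$. It is not a corner, so $j+j'\le N$. Its right neighbor then lies in $M_0$ and has a long side. Since $Y_0$ is a staircase, it contains the rectangle too. This proves $M_0\subseteq Y_0\subseteq Y_\ell$.

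Suppose that $Y_\ell\not\subseteq M$, and take a coordinatewise minimal rectangle of $Y_\ell\setminus M$. Neither side is short, because $M$ is a union of $h\times h$ grid squares. So this rectangle has area at least $h^2/4$. But (7) gives $|Y_\ell\setminus M_0|\le r\kappa^2+\delta^{23}<h^2/4$, a contradiction.

**Step 4: every step is split.** Steps 1–3 and nesting imply, for every $z$,

$$|M_0\setminus S(z)|\le\zeta,\qquad|S(z)\setminus M|\le\zeta.$$

Since $|S(z)|\ge x_3(z)-\varepsilon$, the second bound also gives

$$|M\setminus S(z)|\le(r-\ell(z))\kappa^2+\delta^{23}.$$

Fix $i$ and an integer $0\le p\le r$. Let $U$ be the projection on axis $i$ of markers $p+1,\dots,r$. These are the only corners that $V$ meets, so

$$|R(z)\cap V|=|M_0\cap V|+\kappa^2(\ell(z)-p)_+.$$

We have $|S(z)\cap V|\ge|R(z)\cap V|-\delta^{23}$. For $\ell(z)\le p$ this follows from the bound on $M_0\setminus S(z)$, and for $\ell(z)>p$ from the bound on $M\setminus S(z)$. By (9),

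$$\Gamma_i(p):=\int_{Z_i}(\ell(z)-p)_+\,dz-\frac12\int(\ell(z)-p)_+\,dz\le\delta.$$

The sets $Z_1,Z_2$ cover all but measure $6L$, so $\Gamma_1(p)+\Gamma_2(p)\ge-6Lr\ge-\delta$. Thus $-2\delta\le\Gamma_i(p)\le\delta$.

The second difference of $(\ell-p)_+$ in $p$ is the indicator of $\ell=p$. For $1\le p\le r-1$ we conclude that

$$|T_p\cap Z_i|=\tfrac12|T_p|+\Gamma_i(p-1)-2\Gamma_i(p)+\Gamma_i(p+1)\ge100\delta-6\delta\ge6\delta.$$

**Step 5: the groups.** Each $Y_\ell$ consists of $M_0$, some number $a_\ell$ of markers, and a set $J_\ell$ of items. The sets $J_\ell$ increase with $\ell$. By (7),

$$\Bigl|(a_\ell-\ell)\kappa^2+\Bigl(\sum_{j\in J_\ell}w_j-\ell W\Bigr)\tau^2\Bigr|\le2\zeta<\tau^2.$$

Since $\kappa^2>(rW+1)\tau^2$, we get $a_\ell=\ell$, and then $\sum_{j\in J_\ell}w_j=\ell W$. The sets $J_\ell\setminus J_{\ell-1}$, for $1\le\ell\le r$, are the required groups. ∎

### B.4 Proof of Theorem 3

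For necessity, take an aligned auction implementing $x$, and let $c_i(C)$ be the fraction of $C$ won by buyer $i$. Conditions 1–3 are immediate. After rescaling, the auction within a cell has constant interim allocations summing to one. By (2), at most two shares in the cell are positive.

Suppose that condition 4 fails for the 1-row over $I_2\times I_3$. Then buyer 1 shares one cell of this row with buyer 2 and another with buyer 3. We ignore null sets. In the first cell, her winning set is the complement of buyer 2's, so it depends on neither $q_1$ nor $q_2$. It has the form $I_2\times E_3$ with $0<|E_3|<|I_3|$. In the second cell it has the form $E_2\times I_3$ with $0<|E_2|<|I_2|$. Neither set contains the other, which contradicts monotonicity. The other directions are symmetric.

For sufficiency, condition 4 leaves at most two positive shares per cell. Give a cell with one positive share to that buyer. In a cell shared by $i<j$, let $i$ win if the third buyer's quantile lies in the lowest fraction $c_i(C)$ of its step, and let $j$ win otherwise.

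Along any $i$-row, buyer $i$ has the same partner in all cells that she shares. Her winning sets are therefore nested by condition 2, and the auction is DSIC. It implements $x$ by condition 3.

For membership in NP, guess which shares are zero, check that these zeros ensure condition 4, and solve the linear program formed by conditions 1–3 and the guessed zeros. Theorem 2 gives strong NP-hardness. ∎

## C OMITTED PROOFS FROM SECTION 4

### C.1 Proof of Lemma 6

Let $C_1,C_2,C_3$ be disjoint nonempty subsets of $U_1\times U_2\times U_3$, where $C_i$ is an $i$-cylinder. We first prove two claims. The first is the projection argument of Liu et al. [2025].

**Claim 1.** *There is a pinwheel with $C_i\subseteq Q_i$ for all $i$.*

The projections of $C_{i+1}$ and $C_{i+2}$ onto $U_i$ are disjoint, since two axis-parallel lines in different directions in the same plane meet. Let $P_i$ be the projection of $C_{i+1}$. It is nonempty and proper, and the inclusions follow.

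**Claim 2.** *If $C_1\cup C_2\cup C_3$ has a different partition into $i$-cylinders $C_i'$, possibly empty, then the $C_i$ are exactly the rods of a pinwheel.*

Put $f_i=\mathbf 1_{C_i'}-\mathbf 1_{C_i}$. Then $f_i$ is independent of $u_i$, and $f_1+f_2+f_3=0$. Fix $u_1^0$, and define $p_2(u_2)=-f_3(u_1^0,u_2)$ and $p_3(u_3)=f_2(u_1^0,u_3)$. Then $f_1=p_2-p_3$, and so $p_3-f_2=p_2+f_3$. The left side is independent of $u_2$ and the right side of $u_3$. Call their common value $p_1(u_1)$. We obtain

$$f_i=p_{i+1}-p_{i+2}\qquad(i=1,2,3).$$

Let $t$ be the least value taken by any $p_i$, and put $P_i=\{p_i>t\}$. These sets are not all full. They are not all empty either, since some $f_i$ is nonzero. Define $Q_i$ by the formula in Definition 2. On $Q_i$ we have $f_i<0$, so $Q_i\subseteq C_i$.

If $P_{i+1}$ were empty and $P_{i+2}$ were not, then $Q_i$ would contain a plane on which $u_{i+2}$ is constant. That plane meets $C_{i+2}$, which is impossible. So one empty $P_i$ would make all three empty. Similarly, if $P_{i+2}$ were full and $P_{i+1}$ were not, then $Q_i$ would contain a plane meeting $C_{i+1}$. Hence every $P_i$ is nonempty and proper.

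Finally, a line in direction $i$ with $u_{i+2}\notin P_{i+2}$ meets $Q_{i+1}$, and one with $u_{i+1}\in P_{i+1}$ meets $Q_{i+2}$. Thus $C_i\subseteq Q_i$, which proves the claim.

Now consider the impartial partition. A type $u_j\in U_j$ *vetoes* buyer $i\ne j$ if no point of $A_i$ has $j$-th coordinate $u_j$.

*Case 1: some type vetoes nobody.* Renumber so that it belongs to buyer 4. At this type, the sections of $A_1,A_2,A_3$ are nonempty cylinders. At every type of buyer 4, the sections partition the complement of $B_4$. If this partition is the same for all her types, Claim 1 gives (a). Otherwise Claim 2 gives (b).

*Case 2: every type vetoes somebody.* Let $V_j$ be the set of buyers vetoed by at least one type of $j$. It has at least two elements. Otherwise all types of $j$ would veto the same buyer, whose part would be empty.

The sets $V_1,\dots,V_4$ have no system of distinct representatives, since such a system would give a profile at which all four buyers are vetoed. Hall's condition holds for any one or two of the sets. It also holds for any three, because $j\notin V_j$ prevents three of them from being the same pair. By Hall's theorem, their union misses a buyer. Renumber so that this is buyer 4.

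For $i\le3$, with indices modulo three, let $P_i$ be the set of types of $i$ that veto $i+2$. The other types of $i$ veto $i+1$. Every point of $A_i$ therefore has $u_{i+1}\notin P_{i+1}$ and $u_{i+2}\in P_{i+2}$. Since the parts are nonempty, each $P_i$ is nonempty and proper. This gives (a). ∎

### C.2 Proof of Lemma 7

Let $\gamma=1/1200$, and write $d$ for density. Number the buyers as in Lemma 6, and take $j=4$. In both cases of that lemma, $H\subseteq B_4$. Let $B\subseteq B_4$ be fillable.

The sets $P_i$ cut the product into eight boxes, two of which form $H$. Take points $u$ and $u'$ from these two boxes, and consider the eight points that agree with $u$ or $u'$ in each coordinate. The alternating sum of a constant, or of a cylinder's indicator, over these points is zero. The same therefore holds for $\mathbf 1_B$.

The points $u$ and $u'$ have opposite signs in this sum. So if exactly one of them lies in $B$, then one of the other six points lies in $B\setminus H$.

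In case (b), $B\setminus H$ is empty. It follows that $B=\varnothing$ or $B=B_4$, as required.

In case (a), let $\pi_i$ be the density of $P_i$ in $U_i$. Then

$$\prod_i\pi_i(1-\pi_i)=\prod_id(Q_i)\ge(\tfrac14-\gamma)^3.$$

Each factor on the left is at most $1/4$, so $4\pi_i(1-\pi_i)\ge(1-4\gamma)^3\ge0.99$. Hence $0.45\le\pi_i\le0.55$, and each box has density above $0.09$. The inequality of arithmetic and geometric means gives

$$d(H)\ge2(\tfrac14-\gamma)^{3/2}\ge\tfrac14-\tfrac32\gamma,\qquad\text{so}\qquad d(B_4\setminus H)\le\tfrac52\gamma.$$

Let $a$ and $b$ be the fractions of the two boxes of $H$ that lie in $B$. Choose $u$ and $u'$ independently and uniformly. Each of the other six points is then uniform in its own box, so

$$a(1-b)+(1-a)b\le\frac{2.5\gamma}{0.09}<0.025.$$

The left side is at least $\min(a,1-a)$ and at least $|a-b|$. So $a$ and $b$ are both below $0.05$ or both above $0.95$. In the first case, $d(B)\le0.05(\frac14+\gamma)+\frac52\gamma<0.05$. In the second, $d(B)\ge0.95(\frac14-\frac32\gamma)>0.2$. ∎

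### C.3 Proof of Theorem 5

We have $\int x_i^*=1/4$, so Border's condition is $\int_0^qx_i^*\ge q^4/4$. It holds at $0$, $\xi$ and $1$. Between these points the left side is linear and the right side is convex. Hence $x^*\in\mathcal B_4$.

Suppose that deterministic DSIC auctions have interim allocations $y$ arbitrarily close to $x^*$. For each buyer, independently draw $\nu$ *high* quantiles uniformly from $(\xi,1]$ and one *low* quantile uniformly from $(0,\xi]$. Consider the following events.

1. The item is sold at all $(\nu+1)^4$ sampled profiles.
2. Against each sampled opponent profile, a buyer's high quantiles either all win or all lose.
3. At each sampled quantile, $|y_i-x_i^*|\le\xi/4$.
4. For each buyer's low quantile and first high quantile, the fraction of the $\nu^3$ all-high opponent profiles against which it wins is within $\xi/4$ of its winning probability conditional on all opponents being high.

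Given the buyer's own quantile, each fraction in event 4 is an average of $\nu^3$ indicators. Two of these are independent unless they share an opponent's sample, which happens for at most a fraction $3/\nu$ of pairs. The variance is therefore at most $3/\nu$. By Chebyshev's inequality, we can fix $\nu$ so that event 4 has probability at least $1/2$ for every auction.

For this fixed $\nu$, the probabilities of events 1–3 tend to one as $\|y-x^*\|\to0$. For event 1, the unsold set has measure at most $\|y-x^*\|$, and each sampled profile has probability density at most $\xi^{-4}$. For event 2, two high quantiles $q,q'$ are treated differently on a set of opponent profiles of measure $|y_i(q)-y_i(q')|$. Its expectation tends to zero, and each sampled opponent profile has probability density at most $\xi^{-3}$. Event 3 follows from Markov's inequality.

We can thus choose an auction and a sample for which all four events hold. Let $U_i$ index buyer $i$'s high samples. By events 1 and 2, the auction induces an impartial partition of $U_1\times\dots\times U_4$.

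Conditioning on three high opponents changes a probability by at most $3\xi$. Also, the high value of $x_i^*$ is within $\xi/4$ of $1/4$. By events 3 and 4, every part has density within $4\xi<1/1200$ of $1/4$.

Take the buyer $j$ from Lemma 7. Let $B$ be the set of all-high opponent profiles against which her low quantile wins. Monotonicity gives $B\subseteq B_j$. By events 1 and 2, the other buyers' winning sets partition the complement of $B$ into cylinders, so $B$ is fillable. By events 3 and 4, its density is within $4\xi$ of $1/8$. This contradicts Lemma 7. ∎
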